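\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hv}{\mathrm{H}}
\newcommand{\inner}{\widehat{\mathrm{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Work}{\mathrm{Work}}

\title{Multilevel nested simulation without uniform moment bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giles and Haji-Ali proved that adaptive Multilevel Monte Carlo estimates
$\Prob[\E[X\mid Y]\ge0]$ with root mean-squared error $\eps$ at cost
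$O(\eps^{-2}|\log\eps|^2)$. Besides a margin condition, their theorem needs a
standardised conditional moment of order $q>2$ to be bounded uniformly in $Y$,
and a tuning exponent $1<r<2-(\sqrt{4q+1}-1)/q$. We replace both requirements
by necessary and sufficient ones. Their sampler has the stated rates exactly
when $1<r<2$ and $r\le q-1$. A new estimator, whose only input is its budget,
needs no moment above the second. Its cost is governed by the tail of a sample
size $\tau(Y)$ at which half of the conditional variance becomes visible. Among
regular bounds on this tail, the complexity $O(\eps^{-2}|\log\eps|^2)$ is
attainable if and only if the bound is $O(n^{-1}\log n)$. For heavier tails
the estimator is optimal up to a constant among all algorithms. In particular,
a finite \emph{average} kurtosis suffices, whereas an unconditional
standardised moment of order $q<4$ leads to complexity exactly
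$\eps^{-q/(q-2)}$ for $3\le q<4$ and $\eps^{-3}$ for $2\le q\le3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the cost of estimating
\begin{equation}\label{eq:eta}
  \eta=\E\bigl[\Hv(\E[X\mid Y])\bigr],\qquad \Hv=\one_{[0,\infty)} .
\end{equation}
We can simulate the outer variable $Y$, called a scenario, and we can simulate
the real variable $X$ conditionally on a scenario. In risk management $X$ is a
portfolio loss less a threshold, and $\eta$ is the probability that the
threshold is exceeded at the risk horizon. We write
\[
  \mu=\E[X\mid Y],\qquad \sigma^2=\Var[X\mid Y],\qquad
  \delta=|\mu|/\sigma,\qquad V=(X-\mu)/\sigma .
\]

Gordy \& Juneja~\cite{GJ} showed that a fixed number of inner samples per
scenario gives a root mean-squared (RMS) error $\eps$ at cost $O(\eps^{-3})$.
Broadie, Du \& Moallemi~\cite{BDM} reached essentially $O(\eps^{-5/2})$ by
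spending more inner samples where $\delta$ is small. Giles \&
Haji-Ali~\cite{GH} combined this idea with the Multilevel Monte Carlo (MLMC)
method~\cite{Giles}. Their main result, \cite[Theorem~2.7]{GH}, assumes that
$\delta$ has a density which is bounded near zero and that, for some $q>2$,
\begin{equation}\label{eq:old}
  \kappa_q:=\sup_y\E\bigl[|V|^q\mid Y=y\bigr]<\infty,
  \qquad 1<r<2-\frac{\sqrt{4q+1}-1}{q},
\end{equation}
where $r$ is a parameter of their sampler. Level $\ell$ then uses $O(2^\ell)$
inner samples on average and has variance $O(2^{-\ell})$, so that the
complexity is $O(\eps^{-2}|\log\eps|^2)$.

The closest later work is that of Haji-Ali, Spence \& Teckentrup~\cite{HST}.
They bound an unconditional $q$th moment of the inner error divided by a scale
that the algorithm computes. For nested simulation their variance bound leads
to a cost $O(\eps^{-2-2/q})$. They recover $O(\eps^{-2}|\log\eps|^2)$, for
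$r<2-2/q$, under additional smoothness of a joint density. Inner quasi-Monte
Carlo~\cite{XHW} and preintegration~\cite{XW} give comparable complexities by
using the structure of the integrand. Adaptive allocation and its limits have
also been studied for Bernoulli~\cite{LV}, Gaussian~\cite{WBHJT} and
bounded~\cite{Nguyen} inner samples. To our knowledge, the amount of control
on the inner distribution that~\eqref{eq:eta} really requires has not been
determined.

The question arises for ordinary payoffs. If $X$ is, given $Y$, an affine
function of a default indicator whose probability can be arbitrarily small,
then $\kappa_q=\infty$ for every $q>2$. Some condition is nevertheless needed.
As in the argument of Bahadur \& Savage~\cite{BS}, a scenario can appear to be
decided while a rare, unobserved event reverses the sign of its mean.

The main contribution of this paper is to identify that condition. Define
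\begin{equation}\label{eq:tau}
  \tau=\inf\Bigl\{t\ge0:\ \E\bigl[V^2\one_{V^2>t}\mid Y\bigr]\le\tfrac12\Bigr\}.
\end{equation}
This is roughly the number of inner samples needed to meet the events that
carry half of the conditional variance. It is finite whenever $\sigma$ is, and
it is bounded when $\kappa_q<\infty$. Suppose that $\Prob[\delta\le x]=O(x)$
and $\Prob[\tau>n]=O(m(n))$, where $m$ decays regularly at a rate between
$n^{-1}$ and $n^{-1/2}$. Put
\begin{equation}\label{eq:Gamma}
  \Gamma(\eps)=\sum_{\ell=1}^{\ell_\eps}2^\ell m(2^\ell),\qquad
  \ell_\eps=\min\{\ell\ge1:\ m(2^\ell)\le\eps\}.
\end{equation}
We prove that the optimal worst-case work satisfies
\begin{equation}\label{eq:summary}
  c\,\eps^{-2}\,\Gamma(\eps)\ \le\ \Work(\eps)\ \le\
  C\,\eps^{-2}\bigl(|\log\eps|^2+\Gamma(\eps)\bigr).
\end{equation}
The upper bound (Theorem~\ref{thm:main}) is attained by a single estimator
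that does not know $m$, and it contains the complexity result of~\cite{GH}.
The lower bound (Theorem~\ref{thm:lower}) holds for every algorithm. Together
they show that $O(\eps^{-2}|\log\eps|^2)$ is attainable precisely when
$m(n)=O(n^{-1}\log n)$.

Section~\ref{sec:old} revisits the sampler of~\cite{GH} and finds the exact
range of $r$. Section~\ref{sec:votes} replaces its variance estimates by
unanimous votes among batch means, the principle behind the confidence
intervals of Kuchibhotla, Balakrishnan \& Wasserman~\cite{HulC}. With
independent levels this covers $m(n)=n^{-1}$ but loses a logarithm at the true
threshold. Section~\ref{sec:share} recovers the logarithm by letting many
levels share one search for rare events. That step draws on inverse binomial
sampling~\cite{Haldane} and on randomised levels~\cite{RG}. A comparable saving
from adaptivity, for convex outer functions and by a different mechanism,
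appears in~\cite{Nguyen}. Section~\ref{sec:model} presents the model problem
that gives the lower bound, Section~\ref{sec:beyond} draws the consequences
for moment conditions, and Section~\ref{sec:conc} concludes.

\section{Adaptive estimators for nested expectations}

\subsection{Setting}

We assume that $0<\sigma<\infty$ almost surely, and denote by $\inner_N$ the
average of $N$ independent samples of $X$ given $Y$. A sample of $Y$ or of $X$
costs one unit, and \emph{work} means expected cost. An estimate of $\Hv(\mu)$
is called \emph{wrong} if it differs from $\Hv(\mu)$. The first of our two
assumptions is a margin condition.

\begin{assumption}\label{ass:margin}
There is a constant $K\ge1$ such that $\Prob[\delta\le x]\le Kx$ for all $x>0$.
\end{assumption}

If $\delta$ has a density bounded by $\rho_0$ on $[0,\delta_0]$, as
in~\cite{GH}, we may take $K=\max(1,\rho_0,1/\delta_0)$. The assumption will
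mostly be used in the form
\begin{equation}\label{eq:margin}
  \E\bigl[\min(1,x^2\delta^{-2})\bigr]
  =\int_0^1\Prob[\delta<xu^{-1/2}]\,du\le2Kx .
\end{equation}
Constants hidden in $\lesssim$ depend only on $K$, except in
Section~\ref{sec:old}, where they may depend on the problem and on the
parameters of the sampler, but not on the level.

\subsection{Adaptive sampling with estimated variances}\label{sec:old}

We recall \cite[Algorithm~1]{GH}. Fix an integer $N_0\ge1$ and constants
$C_0,r>0$. On level $\ell\ge2$ put
\[
  N^{(i)}=N_04^\ell2^{-i},\qquad x_i=C_0N_0^{-1/2}2^{-\ell+i/r}.
\]
For $i=\ell,\ell-1,\dots,2$, draw $N^{(i)}$ new inner samples, with mean
$\widehat\mu$ and variance $\widehat\sigma^2$ (normalised by $N^{(i)}$). At the
first $i$ for which $|\widehat\mu|\ge x_i\widehat\sigma$, stop and return
$N_\ell=N^{(i)}$. If there is no such $i$, return $N_\ell=N^{(0)}$. The average
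$\inner_{N_\ell}$ is then formed from fresh samples.

\begin{theorem}[Exact range of $r$]\label{thm:range}
Let $q>2$. The bounds
\[
  \E[N_\ell]=O(2^\ell)\quad\text{and}\quad
  \Var\bigl[\Hv(\inner_{N_\ell})-\Hv(\mu)\bigr]=O(2^{-\ell})
\]
hold for every problem that satisfies Assumption~\ref{ass:margin} and
$\kappa_q<\infty$ if and only if
\[
  1<r<2\quad\text{and}\quad r\le q-1 .
\]
In the counterexamples, $\delta$ is uniform on $[0,1]$.
\end{theorem}

\noindent\emph{Comment.} Three moments therefore allow every $r\in(1,2)$. The
value $r=1.75$ used in the experiments of~\cite{GH} needs $q>56$
under~\eqref{eq:old}, and only $q\ge2.75$ here. The range also exceeds the
range $r<2-2/q$ obtained in~\cite{GH} when $|\mu|$ and $\sigma$ are known.

\begin{proof}
Given $Y$, we rescale so that $\sigma=1$. Let $\overline V$ be the average of
$N$ samples of $V$. The Fuk--Nagaev inequality \cite[Corollary~1.8]{Nagaev}
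states that there are $c_q,C_q>0$ such that, for all $x>0$,
\begin{equation}\label{eq:FN}
  \Prob[|\overline V|\ge x\mid Y]\le
  \phi_N(x):=2e^{-c_qNx^2}+C_q\kappa_qN^{1-q}x^{-q}.
\end{equation}
If $\widehat\sigma<1/2$, then either $|\overline V|>1/2$ or the average of the
$V^2$ is below $1/2$. Choose $A$, depending on $q$ and $\kappa_q$, with
$\E[\min(V^2,A)\mid Y]\ge3/4$. By Hoeffding's inequality the second event has
probability exponentially small in $N$. Hence
\begin{equation}\label{eq:lowvar}
  \Prob[\widehat\sigma<1/2\mid Y]\lesssim N^{1-q}.
\end{equation}
Suppose first that $1<r<2$. Then $x_i\lesssim1$ and
$N^{(i)}x_i^2=C_0^22^{i(2/r-1)}\ge C_0^2$.

\emph{Bounding the work.} If test $i$ does not stop, then
$|\overline V|>\delta/2$ or $\widehat\sigma>\delta/(2x_i)$. Since
$\E[\widehat\sigma^2\mid Y]\le1$, this has conditional probability at most
$4/(N^{(i)}\delta^2)+4x_i^2/\delta^2\lesssim x_i^2/\delta^2$.
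By~\eqref{eq:margin} its unconditional probability is $\lesssim x_i$. Thus
\[
  \E[N_\ell]\lesssim N^{(\ell)}+\sum_{i=2}^\ell N^{(i)}x_i
  \lesssim2^\ell+2^\ell\sum_{i\ge2}2^{-i(1-1/r)}\lesssim2^\ell .
\]

\emph{Bounding the variance.} It suffices to bound the probability that
$\Hv(\inner_{N_\ell})$ is wrong. The case $N_\ell=N^{(0)}$ contributes
$\lesssim2^{-\ell}$, by Chebyshev's inequality and~\eqref{eq:margin}. Consider
$N_\ell=N=N^{(i)}$ with $i\ge2$, and put $x=x_i/4$. When $\delta\le x$, stopping
requires $|\overline V|\ge x$ or $\widehat\sigma<1/2$. By \eqref{eq:FN},
\eqref{eq:lowvar} and $x\lesssim1$, these scenarios contribute
$\lesssim x\phi_N(x)$. When $\delta>x$, the fresh average has the wrong sign
with probability at most $\phi_N(\delta)$. Because $Nx^2\gtrsim1$,
\[
  \E[\phi_N(\delta)\one_{\delta>x}]
  \le\sum_{k\ge0}K2^{k+1}x\,\phi_N(2^kx)\lesssim x\phi_N(x).
\]
Summing over $i$, the probability of a wrong answer is, for some $c>0$,
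\[
  \lesssim2^{-\ell}+2^{-\ell}\sum_{i\ge2}2^{i/r}e^{-c2^{i(2/r-1)}}
  +\sum_{i=2}^\ell2^{-(q-1)(\ell-i+i/r)}
  \lesssim2^{-\ell}+2^{-(q-1)\ell/r}.
\]
This is $O(2^{-\ell})$ when $r\le q-1$.

\emph{Necessity.} Let $Y$ be uniform on $[0,1]$ and $X=Y+\xi$, where $\xi$ is
independent of $Y$, symmetric and of unit variance. Then $\delta=Y$. The
probability $p_\ell$ of a wrong answer is at most $1/2$, so the variance in the
theorem is at least $p_\ell/2$. Write $N=N^{(\ell)}$.

If $r\ge2$, take $\xi$ Gaussian. Now $x_\ell\le C_0N^{-1/2}$. For
$Y\le N^{-1/2}$, the first test stops and the fresh average is negative with a
probability bounded away from zero. Hence $p_\ell\gtrsim2^{-\ell/2}$.

If $q-1<r<2$, take $\Prob[|\xi|>x]\asymp x^{-s}$ for large $x$, with
$q<s<r+1$. Here $x_\ell\to0$ and $Nx_\ell^2\to\infty$. Therefore, uniformly for
$Y\in[2x_\ell,3x_\ell]$, the first test stops with probability tending to one.
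Symmetric independent variables satisfy
$\Prob[\sum_j\xi_j<-x]\ge\frac14\Prob[\max_j|\xi_j|>x]$
\cite[Section~V.5]{Feller}. With $x=3Nx_\ell$ this gives
\[
  p_\ell\gtrsim x_\ell\,N(Nx_\ell)^{-s}\asymp2^{-(s-1)\ell/r},
\]
which is not $O(2^{-\ell})$.

If $r\le1$, take $\xi$ Gaussian again. For $Y\le x_i/4$, Chebyshev's inequality
and~\eqref{eq:lowvar} show that the probability of stopping at some $i'\ge i$ is
$\lesssim2^{-i}$. It is thus below $1/2$ for all $i$ beyond a constant $i_0$.
Consequently $\E[N_\ell]\gtrsim\sum_{i_0\le i\le r\ell}N^{(i)}x_i\gtrsim
\ell\,2^\ell$ for large $\ell$.
\end{proof}

\subsection{Adaptive sampling with votes}\label{sec:votes}

As $q\downarrow2$ the range in Theorem~\ref{thm:range} closes, so a different
sampler is needed to go further. Call $m:[1,\infty)\to(0,1]$ a \emph{tail
profile} if $m(1)=1$, $n\,m(n)$ is non-decreasing and $\sqrt n\,m(n)$ is
non-increasing. With $m_\ell=m(2^\ell)$ we then have
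\begin{equation}\label{eq:profile}
  2^{-\ell}\le m_\ell\le2^{-\ell/2},\qquad \sqrt2\le m_\ell/m_{\ell+1}\le2 .
\end{equation}
Recall~\eqref{eq:tau} and put $\tau_*=\min(\tau,\delta^{-2})$. The second
assumption replaces $\kappa_q<\infty$.

\begin{assumption}\label{ass:tail}
For a tail profile $m$, we have $\Prob[\tau_*>n]\le Km(n)$ for all $n\ge1$.
\end{assumption}

For $m(n)=n^{-1/2}$ this follows from Assumption~\ref{ass:margin}. At the other
end, Markov's inequality gives, for $q>2$,
\begin{equation}\label{eq:tau-moment}
  \tau\le\bigl(2\,\E[|V|^q\mid Y]\bigr)^{2/(q-2)} .
\end{equation}
So $\kappa_q<\infty$ makes $\tau$ bounded, and the assumption holds with
$m(n)=1/n$. Uniform integrability of the conditional laws of $V^2$ has the same
effect.

The properties of $m$ give $\Prob[\tau_*>s]\le Km(n)\max(1,n/s)$ for all $s>0$
and $n\ge1$. Hence, for any $c>0$,
\begin{equation}\label{eq:tail}
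  \E\bigl[e^{-cn/\tau_*}\bigr]=\int_0^\infty e^{-u}\,\Prob[\tau_*>cn/u]\,du
  \le K(1+1/c)\,m(n).
\end{equation}

\subsubsection{Algorithm}

A \emph{vote of size $b$} is an independent copy, given $Y$, of
$\Hv(\inner_b)$. The sampler doubles its effort until a group of votes is
unanimous. It never estimates a variance.

\begin{algorithm}[Sequential vote]\label{alg:vote}
The input is a scenario and integers $1\le\ell\le\bar k\le2\ell$. For
$k=\ell,\dots,\bar k$, draw
\[
  B_k=768(\bar k-k+1)+1\quad\text{new votes of size}\quad
  \lceil2^k/B_k\rceil .
\]
If they all agree, stop and return their common value. If no stage stops,
return $0$.
\end{algorithm}

\subsubsection{Numerical analysis}

The first lemma says that a single vote is unlikely to be wrong when
$b\delta^2$ is large, and cannot be wrong too often in any case.

\begin{lemma}[One vote]\label{lem:vote}
Let $f_b$ be the probability, given $Y$, that a vote of size $b$ is wrong, and
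let $c_0=1/768$. Then, for every $B\ge1$,
\[
  f_b\le\frac1{1+b\delta^2}\qquad\text{and}\qquad
  f_b^B\le e^{-c_0B}+e^{-c_0Bb/\tau_*}.
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $Y$. The first bound is Cantelli's
inequality, and it gives $1-f_b\ge b/(b+\delta^{-2})$.

Let $S=\sum_{i\le b}V_i$. The vote is right whenever $S$ has the sign of $\mu$.
The positive and negative parts of $S$ both have mean $\E|S|/2$, and
$\E S^2=b$. The Cauchy--Schwarz inequality therefore gives
$1-f_b\ge(\E|S|)^2/(4b)$.

H\"older's inequality gives $(\E|Z|)^2\ge(\E Z^2)^3/\E Z^4$ for any $Z$. Apply
this to $\sum_i\zeta_iV_i$ with the $V_i$ fixed, where the $\zeta_i$ are
independent random signs. Together with symmetrisation, it yields
\[
  \E|S|\ge\tfrac12\E\Bigl|\sum_i\zeta_iV_i\Bigr|
  \ge\frac{\E\sqrt W}{2\sqrt3},\qquad
  W=\sum_{i\le b}V_i^2\one_{V_i^2\le\tau}.
\]
By~\eqref{eq:tau}, $b/2\le\E W\le b$ and $\E W^2\le b^2+b\tau$. A second use of
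H\"older's inequality gives $(\E\sqrt W)^2\ge b^2/(8(b+\tau))$, whence
$1-f_b\ge b/(384(b+\tau))$. The two lower bounds on $1-f_b$ imply
$1-f_b\ge c_0\min(1,b/\tau_*)$, and the claim follows.
\end{proof}

\begin{lemma}[Sequential vote]\label{lem:seq}
Under Assumptions~\ref{ass:margin} and~\ref{ass:tail}, apply
Algorithm~\ref{alg:vote} to a sample of $Y$. Its answer is wrong with
probability $\lesssim m_\ell+2^{-\bar k/2}$. Its first stage always costs
$\lesssim2^\ell$, and the expected cost of all later stages is
$\lesssim2^{\bar k/2}$.
\end{lemma}

\noindent\emph{Comment.} For $\bar k=2\ell$ and $m(n)=1/n$ these are the two
conclusions of \cite[Theorem~2.7]{GH}, with no moment above the second.

\begin{proof}
Since $B_k\lesssim\ell\le k$, stage $k$ costs at most $2^k+B_k\lesssim2^k$.
Write $f$ for the conditional probability that one of its votes is wrong, so
that $f\le\min(1,B_k2^{-k}\delta^{-2})$. The votes can disagree only if one of
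them is wrong. By~\eqref{eq:margin}, this has probability at most
\[
  \E\bigl[\min(1,B_k^22^{-k}\delta^{-2})\bigr]\lesssim B_k2^{-k/2}.
\]
So the later stages have expected cost
$\lesssim\sum_{k<\bar k}B_k2^{k/2}\lesssim2^{\bar k/2}$, and no stage stops with
probability $\lesssim2^{-\bar k/2}$.

Any $B_k-1$ votes of stage $k$ contain at least $2^{k-1}$ samples. By
Lemma~\ref{lem:vote}, all $B_k$ votes are wrong with conditional probability
\[
  f\cdot f^{B_k-1}\le f\,e^{-(\bar k-k+1)}+e^{-c_02^{k-1}/\tau_*}.
\]
By \eqref{eq:margin} and~\eqref{eq:tail}, the mean of this is
$\lesssim(B_k2^{-k})^{1/2}e^{-(\bar k-k)}+m_k$. Summing over
$\ell\le k\le\bar k$ and using~\eqref{eq:profile} gives
$\lesssim2^{-\bar k/2}+m_\ell$.
\end{proof}

\subsection{MLMC with shared screening}\label{sec:share}

With independent levels, Lemma~\ref{lem:seq} and the usual allocation give a
work bound of order $\eps^{-2}(\sum_{\ell\le\ell_\eps}\sqrt{2^\ell m_\ell})^2$.
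For $m(n)\asymp n^{-1}\log n$ this is $\eps^{-2}|\log\eps|^3$. The loss occurs
because every level searches separately for rare events, mostly in scenarios
that have none.

To avoid it, note that the probability $p(1-p)^{t-1}$ of waiting $t$ trials for
an event is also the probability that the event occurs \emph{first} and then
fails to occur $t-1$ times. In the second order, most scenarios can be
discarded after one trial, and that trial serves many levels at once.

\subsubsection{Algorithm}

The only input is an integer $L\ge4$, and the budget will be of order $2^L$.
For $1\le\ell\le L$, let $Q_\ell$ be the output of Algorithm~\ref{alg:vote} with
\[
  \bar k=\max\bigl(\ell,\lfloor2\log_2(2^\ell/L)\rfloor\bigr).
\]
Divide the levels $1,\dots,L$ into blocks, each with its own vote size:
\[
  \mathcal B_j=\{\ell\in\mathbb N:\ u_j<\ell\le\tfrac54u_j\},\qquad
  u_j=(4/5)^{j+1}L,\qquad b_j=2^{\lfloor3u_j/4\rfloor},\qquad j\ge0 .
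\]
Empty blocks are ignored. The smallest level of a block is called
\emph{leading}. For $\ell\in\mathcal B_j$ put $R_\ell=2^\ell/b_j$. This is an
integer, and
\begin{equation}\label{eq:block}
  R_\ell\ge2^{\ell/4},\qquad b_j\ge\tfrac12\,2^{3\ell/5}.
\end{equation}

Given $Y$, let $G_0,G_1,\dots$ be votes of size $b_j$ and let
$T=\inf\{t\ge1:G_t\ne G_0\}$. The \emph{screened} estimate on level
$\ell\in\mathcal B_j$ is $F_\ell=F_\ell(T)$, where
\[
  F_\ell(t)=\begin{cases}G_0,&t>R_\ell,\\ Q_\ell,&t\le R_\ell .\end{cases}
\]
Here $Q_\ell$ uses fresh samples and is computed only when needed. Put $F_0=0$
and $\Delta_\ell=F_\ell-F_{\ell-1}$, with the same scenario in both terms. If
$\ell$ is leading, the two terms use independent inner samples. Otherwise they
share the votes $G_t$, so that $\Delta_\ell=\Delta_\ell(T)$ with
$\Delta_\ell(t)=F_\ell(t)-F_{\ell-1}(t)$. In this case $\Delta_\ell(t)=0$ for
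$t>R_\ell$.

\begin{algorithm}[Shared run for block $j$]\label{alg:shared}
The output is a number $D_\ell$ for each non-leading $\ell\in\mathcal B_j$.
\begin{enumerate}
\item Draw $Y$ and two votes $G_0,G'$ of size $b_j$. If $G'=G_0$, set every
  $D_\ell=0$ and stop.
\item Draw $G_1,G_2,\dots$ until $\min(T,R)$ is known, where
  $R=\max_{\ell\in\mathcal B_j}R_\ell$.
\item For each non-leading $\ell$, draw $t_\ell$ uniformly from
  $\{1,\dots,R_\ell\}$. If $t_\ell\le T$, set
  $D_\ell=R_\ell\,\Delta_\ell(t_\ell)$. Otherwise set $D_\ell=0$.
\end{enumerate}
\end{algorithm}

For the leading level $\ell$ of block $j$, let $\widehat\Delta_\ell$ be the
average of $\lceil(9/10)^j2^{L-\ell}\rceil$ independent copies of $\Delta_\ell$.
For the other levels of the block, let $\widehat\Delta_\ell$ be the average of
$D_\ell$ over the same
\[
  M_j=\lceil(9/10)^j2^L/b_j\rceil
\]
independent shared runs. Apart from this sharing, all samples are independent.
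Put $\overline\eta=\sum_{\ell=1}^L\widehat\Delta_\ell$. The estimator
$\widehat\eta_L$ is the median of five independent copies of $\overline\eta$.

\subsubsection{Numerical analysis}

\begin{theorem}[MLMC without uniform moments]\label{thm:main}
Let Assumptions~\ref{ass:margin} and~\ref{ass:tail} hold and let
$0<\eps\le1/4$. With $\Gamma$ as in~\eqref{eq:Gamma}, let $2^L$ be the smallest
power of two with
\[
  2^L\ge\eps^{-2}\bigl(|\log\eps|^2+\Gamma(\eps)\bigr).
\]
Then $\widehat\eta_L$ has RMS error at most $C\eps$ and work at most $C2^L$,
where $C$ depends only on $K$.
\end{theorem}

The profile $m$ enters only through the choice of the budget. We prepare the
proof with two lemmas, both under the assumptions of the theorem. Put
\[
  e_\ell=m_\ell+L2^{-\ell}.
\]
By~\eqref{eq:profile}, $\sqrt2\le e_\ell/e_{\ell+1}\le2$. By
Lemma~\ref{lem:seq}, $Q_\ell$ is wrong with probability $\lesssim e_\ell$. Its
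stages after the first have expected cost $\lesssim2^\ell/L$, because either
there are none or $2^{\bar k/2}\le2^\ell/L$.

\begin{lemma}[Screening]\label{lem:screen}
For $1\le\ell\le L$,
\[
  \Prob[F_\ell\ne\Hv(\mu)]\lesssim e_\ell,\qquad
  \E|\Delta_\ell|=\E[\Delta_\ell^2]\lesssim e_\ell,\qquad
  \Prob[T\le R_\ell]\lesssim2^{-\ell/10}.
\]
\end{lemma}

\begin{proof}
Let $\ell\in\mathcal B_j$. If $F_\ell$ is wrong, then $Q_\ell$ is wrong or all
of $G_1,\dots,G_{R_\ell}$ are wrong. By Lemma~\ref{lem:vote}, \eqref{eq:tail}
and~\eqref{eq:block}, the second event has probability at most
\[
  e^{-c_0R_\ell}+\E\bigl[e^{-c_02^\ell/\tau_*}\bigr]
  \lesssim2^{-\ell}+m_\ell\lesssim e_\ell .
\]
The correction $\Delta_\ell$ takes values in $\{0,\pm1\}$ and vanishes unless
$F_\ell$ or $F_{\ell-1}$ is wrong. This gives the second claim, including for
$\ell=1$, since $e_0\ge1$. Finally, $T\le R_\ell$ requires one of
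$R_\ell+1\le2R_\ell$ votes to be wrong. By \eqref{eq:margin}
and~\eqref{eq:block}, this has probability at most
\[
  \E\bigl[\min(1,2R_\ell b_j^{-1}\delta^{-2})\bigr]
  \lesssim2^{\ell/2}/b_j\lesssim2^{-\ell/10}.\qedhere
\]
\end{proof}

\begin{lemma}[Shared run]\label{lem:shared}
A shared run for block $j$ has work $\lesssim b_j$. For each non-leading
$\ell\in\mathcal B_j$,
\[
  \E[D_\ell]=\E[\Delta_\ell],\qquad \E|D_\ell|\lesssim e_\ell,\qquad
  \E[D_\ell^2]\lesssim R_\ell\,e_\ell .
\]
\end{lemma}

\begin{proof}
Condition on $Y$ and $G_0$, and let $p$ be the probability that a new vote
differs from $G_0$. For each $t\ge1$,
\begin{equation}\label{eq:swap}
  \Prob[G'\ne G_0,\ T\ge t\mid Y,G_0]=p(1-p)^{t-1}=\Prob[T=t\mid Y,G_0].
\end{equation}
Let $A_\ell=\{G'\ne G_0,\ t_\ell\le T\}$. Averaging~\eqref{eq:swap} over
$t\le R_\ell$ shows that, for every bounded or non-negative function $\psi$,
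\begin{equation}\label{eq:thin}
  \E\bigl[\one_{A_\ell}\,\psi(Y,G_0,t_\ell)\bigr]
  =R_\ell^{-1}\,\E\bigl[\one_{T\le R_\ell}\,\psi(Y,G_0,T)\bigr].
\end{equation}
Take for $\psi(Y,G_0,t)$ the conditional mean of $\Delta_\ell(t)$, and then that
of $|\Delta_\ell(t)|=\Delta_\ell(t)^2$. Since $\Delta_\ell(t)=0$ for $t>R_\ell$,
we obtain
\[
  \E[D_\ell]=\E[\Delta_\ell],\qquad \E|D_\ell|=\E|\Delta_\ell|,\qquad
  \E[D_\ell^2]=R_\ell\,\E[\Delta_\ell^2].
\]
Lemma~\ref{lem:screen} now gives the moment bounds.

Step~1 costs $2b_j+1$. By~\eqref{eq:swap}, the expected number of votes in
step~2 is at most $\sum_{t\le R}\Prob[T=t]\le1$. For step~3, apply
\eqref{eq:thin} to the conditional expected cost of $Q_\ell$ and $Q_{\ell-1}$.
Their first stages contribute $\lesssim2^\ell\,\Prob[T\le R_\ell]$ to the
expectation on the right. For their later stages we drop the indicator, and get
$\lesssim2^\ell/L$. Step~3 therefore has work
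\[
  \lesssim\sum_{\ell\in\mathcal B_j}R_\ell^{-1}
  \bigl(2^{9\ell/10}+2^\ell/L\bigr)
  =b_j\sum_{\ell\in\mathcal B_j}\bigl(2^{-\ell/10}+1/L\bigr)\lesssim b_j .
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Bounding the work.} A copy of $\Delta_\ell$ has work $\lesssim2^\ell$.
With Lemma~\ref{lem:shared}, block $j$ with leading level $\ell$ has work
$\lesssim(9/10)^j2^L+2^\ell$, where the last term accounts for rounding up. The
sum over blocks is $\lesssim2^L$.

\emph{Splitting the levels.} From~\eqref{eq:profile} we have
$1/\eps\le2^{\ell_\eps}\le2\eps^{-2}$ and
$1\le\Gamma(\eps)\lesssim1/\eps$. Hence
\[
  \ell_\eps\le L\lesssim|\log\eps|\lesssim\ell_\eps,\qquad
  L2^{-L}\le2^{-L/2}\le\eps .
\]
Let $\ell_*$ be the least $\ell\ge\ell_\eps$ with $L2^{-\ell}\le\eps$. Then
$\ell_*\le L$ and $e_{\ell_*}\le2\eps$. If $\ell_*>\ell_\eps$, then
$2^{\ell_*}\eps<2L$, so the terms $2^\ell m_\ell\le2^\ell\eps$ with
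$\ell_\eps<\ell\le\ell_*$ add up to at most $4L$. In either case
\[
  \sum_{\ell=1}^{\ell_*}2^\ell e_\ell\le\Gamma(\eps)+4L+L^2\lesssim2^L\eps^2 .
\]
The sequence $2^\ell e_\ell$ is non-decreasing, and so are its running
averages. The levels of $\mathcal B_j$ are at most $(4/5)^jL$, and
$L\lesssim\ell_*$. Therefore
\begin{equation}\label{eq:blocksum}
  \sum_{\ell\in\mathcal B_j,\ \ell\le\ell_*}2^\ell e_\ell
  \le\frac{(4/5)^jL}{\ell_*}\sum_{\ell=1}^{\ell_*}2^\ell e_\ell
  \lesssim(4/5)^j\,2^L\eps^2 .
\end{equation}

\emph{Bounding the variance.} Let
$\overline\eta_*=\sum_{\ell\le\ell_*}\widehat\Delta_\ell$. The outputs of one
shared run are dependent. However, $|D_\ell|\in\{0,R_\ell\}$ and $R_\ell$
doubles with $\ell$, so for any set of levels in a block
\[
  \Bigl(\sum_\ell D_\ell\Bigr)^2\le4\max_\ell D_\ell^2\le4\sum_\ell D_\ell^2 .
\]
By Lemma~\ref{lem:shared}, a non-leading level in block $j$ thus adds
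$\lesssim R_\ell e_\ell/M_j\le(10/9)^j2^{\ell-L}e_\ell$ to the variance. By
Lemma~\ref{lem:screen}, the same bound holds for the leading level.
With~\eqref{eq:blocksum},
\[
  \Var[\overline\eta_*]\lesssim\sum_{j\ge0}(10/9)^j(4/5)^j\eps^2\lesssim\eps^2 .
\]

\emph{Bounding the error.} The means telescope, so
$\E[\overline\eta_*]=\E[F_{\ell_*}]$, which is within
$O(e_{\ell_*})=O(\eps)$ of $\eta$. The remaining levels are small in mean:
\[
  \E|\overline\eta-\overline\eta_*|\lesssim\sum_{\ell>\ell_*}e_\ell\lesssim\eps .
\]
Hence $\E|\overline\eta-\eta|\le C'\eps$, with $C'$ depending only on $K$. The
median of five copies misses $\eta$ by more than $x$ only if three copies do.
So
\[
  \Prob[|\widehat\eta_L-\eta|>x]\le\min\bigl(1,10(C'\eps/x)^3\bigr),
\]
and integration against $2x\,dx$ gives
$\E[(\widehat\eta_L-\eta)^2]\lesssim\eps^2$.
\end{proof}

\section{A Model Problem}\label{sec:model}

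We now construct problems on which the term $\Gamma(\eps)$ cannot be avoided.
In this section an algorithm may be randomised and fully adaptive. It may know
the law of $Y$, and it may request inner samples at any value of $Y$ that it
chooses. Only inner samples are counted.

\paragraph{Problem setup.}
Let $Y=(I,U)$, with $I$ uniform on $\{1,\dots,N\}$ and $U$ independent and
uniform on $[1,2]$. Each label $I$ has a fixed \emph{type}
$k\in\{0,\dots,k_1\}$, which the algorithm does not know. With $n_k=4^k$, set
\[
  X=U+\zeta-4n_kJ .
\]
Here $\zeta$ is a random sign and $J$ is an independent \emph{jump} indicator.
For type $0$ we take $J=0$, and for $k\ge1$ we take $\Prob[J=1]=1/n_k$. Thus
$\mu=U>0$ for type $0$ and $\mu=U-4<0$ otherwise, so $\eta$ is the fraction of
labels of type $0$. Given weights $w_1,\dots,w_{k_1}\ge0$, call a problem
\emph{$w$-admissible} if, for each $k\ge1$, at most a fraction $3w_k$ of the
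labels have type $k$.

\paragraph{Verifying the assumptions.}
Suppose that $w_k\le m(n_k)/12$ for a tail profile $m$. For type $0$ we have
$\tau=1$ and $\delta=U$. For type $k\ge1$ the variance is
$\sigma_k^2=16n_k-15$, and $\delta$ is uniform on $[2/\sigma_k,3/\sigma_k]$.
These intervals are disjoint from each other and from $[1,2]$, because
$\sigma_1=7$ and $\sigma_{k+1}>2\sigma_k$. As $3w_k\sigma_k\le1$, the density of
$\delta$ in a $w$-admissible problem is at most $1$. For type $k\ge1$ we also
have
\begin{equation}\label{eq:Vbound}
  V^2\le\frac{(4n_k-3)^2}{16n_k-15}\le n_k,
\end{equation}
and hence $\tau\le n_k$. So for $n\ge1$,
\[
  \Prob[\tau>n]\le\tfrac14\sum_{k:\,n_k>n}m(n_k)\le m(n).
\]
Both assumptions therefore hold with $K=1$, as does the density assumption
of~\cite{GH}.

\paragraph{Results.}
The next lemma uses Le Cam's method with two priors; see~\cite{Tsybakov} for the
method and for the standard inequalities between divergences.

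\begin{lemma}\label{lem:lower}
Let $\sum_kw_k\le1/4$, and suppose that $\Gamma_w:=\sum_kn_kw_k\ge20\eps\,n_{k_1}$.
If an algorithm has RMS error at most $\eps$ and work at most $W$ on every
$w$-admissible problem, then $W\ge10^{-5}\eps^{-2}\Gamma_w$.
\end{lemma}

\begin{proof}
Put $s=20\eps/\Gamma_w$ and $w_k'=(1+sn_k)w_k\le2w_k$. Under the prior $\Prob$,
the labels have independent types, with probability $w_k$ for type $k\ge1$. The
prior $\Prob'$ uses $w'_k$ instead. The two prior means of $\eta$ differ by
$s\Gamma_w=20\eps$. Take $N$ so large that, under either prior and with
probability at least $0.99$, the problem is $w$-admissible and $\eta$ is within
$\eps$ of its prior mean.

Interrupt the algorithm if it asks for more than $10W$ inner samples. If it
finishes, choose the prior whose mean is nearer to the output. By the
inequalities of Markov and Chebyshev, this test fails with probability at most
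$1/100+1/10+1/81<1/8$ under each prior. The laws of the interrupted
observations are thus at total variation distance at least $3/4$. By Pinsker's
inequality, their Kullback--Leibler divergence exceeds $1$.

We bound the divergence one sample at a time. A sample is equivalent to $\zeta$,
which is uninformative, together with $J$ and, if $J=1$, the type. The types
stay independent under the posterior. Once a label has jumped, its samples have
the same conditional law under both priors. Consider a label that has been
sampled $t\ge0$ times without a jump, and put $\theta_k=1-1/n_k$. Under $\Prob$,
its next sample is a jump of type $k$ with probability
\[
  g_k=\frac{w_k\theta_k^t}{n_kZ},\qquad
  Z=1-\sum_kw_k(1-\theta_k^t)\in[\tfrac34,1].
\]
Define $g_k'$ and $Z'\in[\frac12,1]$ in the same way for $\Prob'$. Since
$1-\theta_k^t\le\min(1,t/n_k)$,
\[
  0\le Z-Z'=s\sum_kn_kw_k(1-\theta_k^t)\le s\min(\Gamma_w,t/4),
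\]
and so $(Z-Z')^2\le s^2\Gamma_wt/4$. For $w_k>0$,
\[
  0\le\frac{g_k'}{g_k}-1=\frac{sn_kZ+Z-Z'}{Z'}\le2sn_k+2(Z-Z').
\]
Moreover $\sum_kg_kn_k^2\le\frac43\Gamma_w$, and $t\theta_k^t/n_k\le1$ gives
$t\sum_kg_k\le\frac13$. Consequently
\[
  \sum_{k:\,w_k>0}\frac{(g_k'-g_k)^2}{g_k}
  \le8s^2\sum_kg_kn_k^2+8(Z-Z')^2\sum_kg_k\le12s^2\Gamma_w .
\]
Since $\sum_kg_k\le1/4$, the Cauchy--Schwarz inequality shows that the outcome
$J=0$ adds no more than this to the $\chi^2$ divergence. Each sample therefore
contributes at most $24s^2\Gamma_w$ to the Kullback--Leibler divergence of
$\Prob'$ from $\Prob$. The chain rule gives
$1\le240Ws^2\Gamma_w=96000\,W\eps^2/\Gamma_w$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m$ be a
tail profile and $0<\eps\le10^{-3}$. Suppose that an algorithm has RMS error at
most $\eps$ on every problem in which $\delta$ has a density bounded by $1$ and
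$\Prob[\tau>n]\le m(n)$ for all $n\ge1$. Then its worst-case work on these
problems is at least $c\,\eps^{-2}\Gamma(\eps)$.
\end{theorem}

\begin{proof}
Let $k_1$ be the largest $k$ with $m(n_k)\ge240\eps$. We have $k_1\ge1$, because
$m(4)\ge1/4$. Take $w_k=m(n_k)/12$ for $1\le k\le k_1$. Then
$\sum_kw_k\le1/12$ and $\Gamma_w\ge n_{k_1}w_{k_1}\ge20\eps\,n_{k_1}$. Every
$w$-admissible problem belongs to the stated class, so Lemma~\ref{lem:lower}
applies.

It remains to compare $\Gamma_w$ with $\Gamma(\eps)$. Since $2^\ell m_\ell$ is
non-decreasing, $24\Gamma_w\ge\sum_{\ell=1}^{2k_1}2^\ell m_\ell$. Also
$m_{2k_1+2}<240\eps$, so~\eqref{eq:profile} gives $\ell_\eps\le2k_1+18$. Thus
$\Gamma(\eps)$ has at most $18$ further terms, each at most $\sqrt2$ times the
one before it. Hence $\Gamma_w\ge c'\,\Gamma(\eps)$ for an absolute $c'>0$.
\end{proof}

\section{Beyond Uniform Moments}\label{sec:beyond}

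For a class of problems, let $\Work(\eps)$ be the infimum of the worst-case work
over all algorithms with RMS error at most $\eps$ throughout the class.

\begin{corollary}[Necessary and sufficient condition]\label{cor:iff}
For the class defined by Assumptions~\ref{ass:margin} and~\ref{ass:tail}, the
bounds~\eqref{eq:summary} hold for $\eps\le10^{-3}$, with constants depending
only on $K$. In particular:
\begin{enumerate}
\item $\Work(\eps)=O(\eps^{-2}|\log\eps|^2)$ if and only if
  $m(n)=O(n^{-1}\log n)$ as $n\to\infty$.
\item If $m(n)\ge c\,n^{-1}\log n$ for some $c>0$ and all $n\ge1$, then
  $\Work(\eps)\asymp\eps^{-2}\Gamma(\eps)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\eqref{eq:profile}, dividing $\eps$ by a constant adds a bounded number of
terms to $\Gamma(\eps)$ and multiplies it by a bounded factor. So
Theorem~\ref{thm:main}, applied with $\eps/C$, and Theorem~\ref{thm:lower}
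give~\eqref{eq:summary}. We have $\ell_\eps\asymp|\log\eps|$. Hence
$m(n)=O(n^{-1}\log n)$ implies $\Gamma(\eps)=O(|\log\eps|^2)$, and the
hypothesis of part~2 implies the reverse inequality.

Conversely, suppose that $\Work(\eps)=O(\eps^{-2}|\log\eps|^2)$. Then
$\Gamma(\eps)=O(|\log\eps|^2)$ by the lower bound. Taking $\eps=m_{2\ell}$ gives
$\ell\,2^\ell m_\ell\le\Gamma(\eps)=O(\ell^2)$, so $m_\ell=O(\ell\,2^{-\ell})$.
As $m$ is decreasing, this proves part~1.
\end{proof}

The most natural weakening of~\eqref{eq:old} is to replace the supremum over
scenarios by an average. The order of the moment then matters, and four is the
critical value.

\begin{corollary}[Unconditional moments]\label{cor:moments}
Fix $q\ge2$ and $K\ge2$. For the class of problems that satisfy
Assumption~\ref{ass:margin} and $\E|V|^q\le K$, as $\eps\to0$,
\[
  \Work(\eps)=
  \begin{cases}
    O(\eps^{-2}|\log\eps|^2),&q\ge4,\\
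    \Theta(\eps^{-q/(q-2)}),&3\le q<4,\\
    \Theta(\eps^{-3}),&2\le q\le3 .
  \end{cases}
\]
\end{corollary}

\begin{proof}
For $q>2$, \eqref{eq:tau-moment} and Markov's inequality give
$\Prob[\tau>n]\le2Kn^{1-q/2}$. Assumption~\ref{ass:tail} therefore holds, for
all $q\ge2$, with constant $2K$ and $m(n)=n^{-a}$, where
$a=\min(1,\max(\frac12,\frac q2-1))$. For $a<1$ we have
$\Gamma(\eps)\asymp\eps^{1-1/a}$. The upper bounds follow from
Corollary~\ref{cor:iff}.

For $q<4$, choose $k_1$ as in the proof of Theorem~\ref{thm:lower}, so that
$n_{k_1}\asymp\eps^{-1/a}$. Take $w_{k_1}=n_{k_1}^{-a}/12$ and all other weights
zero. By~\eqref{eq:Vbound}, a $w$-admissible problem has
$\E|V|^q\le1+3w_{k_1}n_{k_1}^{q/2-1}\le2$, so it belongs to the class.
Lemma~\ref{lem:lower} gives a lower bound of order
$\eps^{-2}n_{k_1}^{1-a}\asymp\eps^{-1-1/a}$.
\end{proof}

The case $q=2$ imposes nothing beyond the margin condition. Thus the moment
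assumption of~\cite{GH} cannot simply be deleted: without it the optimal cost is
of order $\eps^{-3}$. This does not conflict with~\cite{HST}, whose moment bound
refers to a scale that the algorithm observes.

As an example, consider a seller of default protection. Let $Y=(p,u)$, where the
default probability $p\in(0,\frac12]$ is independent of a premium factor $u$ that
is uniform on $[0,2]$. Let $X=J-up$ with $\Prob[J=1\mid Y]=p$. Then
\[
  \delta=|1-u|\sqrt{p/(1-p)},\qquad \tau\le1/p,\qquad
  \E[|V|^q\mid Y]\ge2^{-q/2}p^{1-q/2}.
\]
If $p$ takes values arbitrarily near zero, then $\kappa_q=\infty$ for every
$q>2$, and~\cite{GH} does not apply. Assumption~\ref{ass:margin} holds whenever
$\E[p^{-1/2}]<\infty$. If $p$ has a bounded density, or more generally if
$\Prob[p<1/n]=O(n^{-1}\log n)$, then both assumptions hold with the profile
$m(n)=(1+\frac12\log n)/n$. Theorem~\ref{thm:main} then gives the complexity
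$O(\eps^{-2}|\log\eps|^2)$.

\section{Conclusions}\label{sec:conc}

We have determined the hypotheses behind the complexity theorem of~\cite{GH} in
two senses. For the original sampler, the admissible exponents are exactly
$1<r<2$ with $r\le q-1$. For arbitrary algorithms, the uniform moment bound can
be replaced by the tail condition $\Prob[\tau>n]=O(n^{-1}\log n)$, and by no
heavier tail profile. Beyond that threshold, one estimator attains the optimal
order $\eps^{-2}\Gamma(\eps)$ without knowing the profile.

The necessity statements concern the worst case over a class, and a particular
problem with additional structure can be cheaper. We have not addressed whether
the term $|\log\eps|^2$ in~\eqref{eq:summary} is needed when $\Gamma(\eps)$ is
smaller. The constants in the voting scheme were chosen to keep the proofs
short. They are large, and the scheme has not been tested numerically.
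Calibrating it, and combining it with a root-finding method for Value-at-Risk,
are natural next steps.

\begin{thebibliography}{99}

\bibitem{BS}
R.~R. Bahadur and L.~J. Savage, \emph{The nonexistence of certain statistical
procedures in nonparametric problems}, Ann. Math. Statist., 27 (1956),
pp.~1115--1122.

\bibitem{BDM}
M.~Broadie, Y.~Du, and C.~C. Moallemi, \emph{Efficient risk estimation via
nested sequential simulation}, Management Science, 57 (2011), pp.~1172--1194.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications},
Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{Giles}
M.~B. Giles, \emph{Multilevel Monte Carlo path simulation}, Operations Research,
56 (2008), pp.~607--617.

\bibitem{GH}
M.~B. Giles and A.-L. Haji-Ali, \emph{Multilevel nested simulation for efficient
risk estimation}, SIAM/ASA J. Uncertain. Quantif., 7 (2019), pp.~497--525;
arXiv:1802.05016.

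\bibitem{GJ}
M.~B. Gordy and S.~Juneja, \emph{Nested simulation in portfolio risk
measurement}, Management Science, 56 (2010), pp.~1833--1848.

\bibitem{HST}
A.-L. Haji-Ali, J.~Spence, and A.~Teckentrup, \emph{Adaptive multilevel Monte
Carlo for probabilities}, SIAM J. Numer. Anal., 60 (2022), pp.~2125--2149;
arXiv:2107.09148.

\bibitem{Haldane}
J.~B.~S. Haldane, \emph{On a method of estimating frequencies}, Biometrika, 33
(1945), pp.~222--225.

\bibitem{HulC}
A.~K. Kuchibhotla, S.~Balakrishnan, and L.~Wasserman, \emph{The HulC: confidence
regions from convex hulls}, J. R. Stat. Soc. Ser. B, 86 (2024), pp.~586--622.

\bibitem{LV}
J.~C.~H. Lee and P.~Valiant, \emph{Uncertainty about uncertainty: optimal
adaptive algorithms for estimating mixtures of unknown coins}, in Proc.
ACM-SIAM Symposium on Discrete Algorithms, 2021.

\bibitem{Nagaev}
S.~V. Nagaev, \emph{Large deviations of sums of independent random variables},
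Ann. Probab., 7 (1979), pp.~745--789.

\bibitem{Nguyen}
S.~P. Nguyen, \emph{Where curvature matters in adaptive estimation of nested
expectations}, arXiv:2612.50848.

\bibitem{RG}
C.-H. Rhee and P.~W. Glynn, \emph{Unbiased estimation with square root
convergence for SDE models}, Operations Research, 63 (2015), pp.~1026--1043.

\bibitem{Tsybakov}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{WBHJT}
Y.~Wang, T.~Z. Baharav, Y.~Han, J.~Jiao, and D.~Tse, \emph{Beyond the best:
estimating distribution functionals in infinite-armed bandits}, in Advances in
Neural Information Processing Systems, 2022; arXiv:2211.01743.

\bibitem{XW}
Y.~Xu and X.~Wang, \emph{Nested multilevel Monte Carlo with preintegration for
efficient risk estimation}, arXiv:2604.03122.

\bibitem{XHW}
Z.~Xu, Z.~He, and X.~Wang, \emph{Efficient risk estimation via nested multilevel
quasi-Monte Carlo simulation}, arXiv:2011.11898.

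\end{thebibliography}
\end{document}
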